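# Limits on the Convergence Rate of Differential Inequalities in Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a uniformly strongly connected graph with bounded weights, every bounded solution of the inequality $\dot x\le -L(t)x$ reaches consensus. Proskurnikov and Cao, who proved this, left the convergence rate open. No pointwise rate exists, so for solutions in $[0,1]^N$ we study the total time during which the disagreement is at least $\varepsilon$, and the integral of the disagreement. On weight-balanced graphs, static or time-varying, with largest effective resistance $R$, the time is at most $3NR/(2\varepsilon)$. On every static connected undirected graph this is optimal within a factor of 3 as $\varepsilon\to0$. The integral is $O(NR\sqrt{\log N})$ on static undirected graphs and $O(NR\log N)$ on weight-balanced graphs. Our main result is that neither logarithmic factor can be reduced. The first is attained by unweighted trees of degree at most four. The second is attained both by static digraphs and by time-varying undirected paths. For cut-balanced graphs whose cuts have weight at least one, we find the exact worst case of the integral.

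*Key words:* Multi-agent systems, differential inequality, convergence rate, effective resistance

## 1 Introduction

Agents that average the values of their neighbors appear in formation control, distributed optimization and models of social influence. In continuous time the basic averaging rule is the Laplacian flow
$$\dot x(t)=-L(t)x(t),\tag{1}$$
where $L(t)$ is the Laplacian of the interaction graph. On a static connected undirected graph it converges exponentially, at a rate equal to the algebraic connectivity (Olfati-Saber and Murray, 2004).

Proskurnikov and Cao (2017) observed that target aggregation, optimal consensus, target surrounding and the Altafini model all lead to the inequality
$$\dot x(t)\le -L(t)x(t).\tag{2}$$
They proved a *consensus dichotomy*: each solution is unbounded or tends to consensus, provided that the weights are bounded and the graph is uniformly strongly connected, or cut-balanced and infinitely strongly connected. They obtained a rate only for solutions that stay above a static leader, and posed the general estimate as an open problem. Convergence criteria in discrete time were given later by Proskurnikov, Calafiore and Cao (2020).

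The obstacle is that the disagreement $\max_i x_i-\min_i x_i$ need not decrease along (2). It can vanish and reappear arbitrarily late. In the spirit of the total $s$-energy of Chazelle (2011), we therefore measure convergence by two cumulative quantities, maximized over solutions in $[0,1]^N$. The first, $T_\varepsilon$, is the total time during which the disagreement is at least $\varepsilon$. The second, $J$, is the integral of the disagreement.

For weight-balanced graphs we compare these quantities with $NR$, where $R<\infty$ is the largest effective resistance of the symmetrized graph over all pairs of nodes and all times. The worst cases are as follows, where $\varepsilon\le1/2$.

| Graphs on $N$ nodes | $\sup\ \varepsilon T_\varepsilon/(NR)$ | $\sup\ J/(NR)$ |
|---|---|---|
| static, undirected | $\Theta(1)$ | $\Theta(\sqrt{\log N})$ |
| static, weight-balanced | $\Theta(1)$ | $\Theta(\log N)$ |
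| time-varying, undirected or weight-balanced | $\Theta(1)$ | $\Theta(\log N)$ |

The three constructions behind the last column are the main contribution. We also solve the extremal problem exactly for cut-balanced graphs whose cuts have weight at least one.

The closest earlier estimates concern random walks. Oliveira (2012) showed that a reversible chain meets any moving target within a time of the order of its largest hitting time. Shimizu and Shiraga (2021) extended this to time-varying reversible chains with a common stationary law. Our bound on $T_\varepsilon$ is a relative of these results that does not need reversibility. Boczkowski, Peres and Sousi (2018) bounded transition densities on Eulerian digraphs by a multiple of $1/t$ and summed this bound over time. Our $O(\log N)$ upper bound uses the same summation. Paths decorated with binary trees were used for other purposes by Peres and Sousi (2015) and by Norris, Peres and Zhai (2017). We are not aware of an earlier determination of the orders in the last column.

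Section 2 fixes the notation, and Section 3 states the results. Section 4 applies them to coordination protocols and to moving targets. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2 Preliminaries and notation

Let $N\ge2$, let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and let $e_j$ be the coordinate vectors. Vector inequalities and the positive part $f_+$ are understood entrywise. We write $\operatorname{osc}f=\max_if_i-\min_if_i$.

A graph $G$ is given by bounded measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$, where $a_{ij}$ is the weight of the arc from $j$ to $i$. Its Laplacian acts by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. The graph is *undirected* if $a_{ij}=a_{ji}$, and *weight-balanced* if $\mathbf 1^\top L=0$. It is *uniformly strongly connected* (USC) if, for some $T,\delta>0$ and all $t$, the arcs with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph.

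Solutions of (2) are locally absolutely continuous on $[0,\infty)$ and satisfy (2) almost everywhere. The transition matrix $\Phi(t,s)$ of (1) is stochastic, so $\operatorname{osc}$ does not increase along (1).

**Lemma 1** (Proskurnikov and Cao, 2017). *For every solution of (2), the function $M(t)=\max_ix_i(t)$ is non-increasing. If the graph is USC, every bounded solution tends to a multiple of $\mathbf 1$.*

For a static strongly connected graph, $e^{-tL}$ is the transition matrix of the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Let $\pi$ be its stationary law and $\tau_j$ the hitting time of $j$. The graph is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$, as is the case for undirected graphs. We use three standard facts (Aldous and Fill, 2002).

- **(H1)** The vector $h_i=\mathbb E_i\tau_j$ is the solution of $h_j=0$ and $(Lh)_i=1$ for $i\ne j$.
- **(H2)** In the reversible case, $\mathbb E_i\tau_j+\mathbb E_j\tau_i$ is the effective resistance between $i$ and $j$ for the conductances $\pi_ka_{kl}$.
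- **(H3)** If $i,j$ are adjacent in a tree with unit weights, $\mathbb E_i\tau_j$ is the number of nodes on $i$'s side of the edge. To see this, sum (H1) over that side.

## 3 Convergence Rates of Differential Inequalities

The statements of this section are proved in Section 5. We first explain why a rate cannot be pointwise in time.

**Example 1.** Take any graph and any Lipschitz function $b\ge0$ with $b,\dot b\in L_1[0,\infty)$. With $C=\max\{1,\sup a_{ij}(t)\}$, put
$$x(t)=-b(t)e_1-C\,\mathbf 1\int_0^t(b+|\dot b|)\,ds .$$
Then $\dot x_1\le0\le-(Lx)_1$, and $\dot x_i\le-a_{i1}b=-(Lx)_i$ for $i\neq1$. So $x$ is a bounded solution of (2) with $\operatorname{osc}x=b$. Given a positive function $r(t)\to0$, let $b$ consist of disjoint triangular bumps of unit width, the $k$th having height $2^{-k}$ at a time when $r<4^{-k}$. Then $\operatorname{osc}x(t)$ is not $O(r(t))$.

**Definition 1.** For a bounded solution $x$, let
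$$T_\varepsilon(x)=\operatorname{mes}\{t:\operatorname{osc}x(t)\ge\varepsilon\},\qquad J(x)=\int_0^\infty\operatorname{osc}x(t)\,dt,\qquad \Delta(x)=M(0)-M(\infty).$$
We denote by $T_\varepsilon(G)$ and $J(G)$ the suprema of $T_\varepsilon(x)$ and $J(x)$ over the solutions with values in $[0,1]^N$.

Such solutions have $\Delta(x)\le1$. Also, $\varepsilon T_\varepsilon\le J$.

**Assumption 1.** There is a constant positive probability vector $\pi$ with $\pi^\top L(t)\equiv0$, and a finite $\rho$ such that, for all $f$ and $t$,
$$(\operatorname{osc}f)^2\le\rho\,\mathcal E_t(f),\qquad \mathcal E_t(f)=\sum_i\pi_if_i\,(L(t)f)_i=\frac12\sum_{i,j}\pi_ia_{ij}(t)(f_i-f_j)^2.\tag{3}$$

We take the least such $\rho$, and write $\nu=1/\min_i\pi_i$ and $\|f\|^2=\sum_i\pi_if_i^2$. By Dirichlet's principle, $\rho$ is the supremum of the effective resistances for the conductances $(\pi_ia_{ij}+\pi_ja_{ji})/2$.

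Assumption 1 holds for every static strongly connected graph. For a weight-balanced graph it says that $R<\infty$, where $R$ is computed from the conductances $(a_{ij}+a_{ji})/2$. In that case
$$\pi=\mathbf 1/N,\qquad \nu=N,\qquad\rho=NR .$$

**Theorem 1.** *Under Assumption 1, every bounded solution of (2) satisfies*
$$T_\varepsilon(x)\le\frac{3\rho\,\Delta(x)}{2\varepsilon}\qquad\forall\varepsilon>0.\tag{4}$$
*If the graph is also static and reversible, then for $0<\varepsilon<1$*
$$\frac\rho2\Big(\frac1\varepsilon-1\Big)\le T_\varepsilon(G)\le\frac{3\rho}{2\varepsilon}.$$

The estimate (4) is of weak $L_1$ type. Passing to the integral costs an additional factor.

**Theorem 2.** *Under Assumption 1, every bounded solution of (2) satisfies*
$$J(x)\le\tfrac32\big(3+\ln(2\nu)\big)\,\rho\,\Delta(x).\tag{5}$$
*If the graph is also static and reversible, then*
$$J(x)\le\big(4+\sqrt{6\ln(3\nu)}\big)\,\rho\,\Delta(x),\tag{6}$$
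*and $\int_0^\infty|x_i-x_k|\,dt\le2\rho\,\Delta(x)$ for each fixed pair $i,k$.*

The bound for fixed pairs and Theorem 1 both suggest that the logarithms might be removable. Our main result shows that they are not.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $N\ge2$, there are graphs on $N$ nodes that satisfy Assumption 1 and are of the following kinds:*

*(a) a static undirected tree with unit weights and degrees at most 4, for which $J(G)\ge c_0\rho\sqrt{\ln N}$;*

*(b) a static weight-balanced digraph, for which $J(G)\ge c_0\rho\ln N$;*

*(c) an undirected path with time-periodic weights, for which $J(G)\ge c_0\rho\ln N$.*

Thus (5) and (6) have the optimal order, and (6) fails if either reversibility or time invariance is dropped. The trees in (a) have diameter of order $\log N$. For them $\varepsilon T_\varepsilon$ has order $N\log N$ uniformly in $\varepsilon\le1/2$, whereas $J$ has order $N(\log N)^{3/2}$. The gap is possible because the pair of agents realizing the disagreement changes over time.

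The general upper bounds extend to graphs that are connected only on average. This includes all weight-balanced USC graphs.

**Corollary 1.** *Let $\pi^\top L(t)\equiv0$ for a positive probability vector $\pi$, and let $\sum_ja_{ij}(t)\le d$ for all $i,t$. Suppose that, for some $T,\bar\rho>0$,*
$$(\operatorname{osc}f)^2\le\frac{\bar\rho}{T}\int_t^{t+T}\mathcal E_s(f)\,ds\qquad\forall f,\ \forall t.$$
*Then (4) and (5) hold with $\rho=(1+\sqrt2\,dT)^2\bar\rho$.*

A cut-balanced graph need not admit a constant vector $\pi$. For $K\ge1$, let $\mathcal C(N,K)$ be the class of graphs on $N$ nodes such that
$$1\le\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t)$$
for all $t$ and all nonempty proper sets of nodes $S$.

**Theorem 4.** *Let $H=\sum_{k=1}^{N-1}(N-k)K^{k-1}$. Every $G\in\mathcal C(N,K)$ satisfies $J(G)\le H$ and $T_\varepsilon(G)\le H/\varepsilon$. The class contains a static path with $J(G)=H$ and $T_\varepsilon(G)\ge H(1/\varepsilon-1)$ for $0<\varepsilon<1$.*

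The worst case of $J$ is therefore $N(N-1)/2$ for $K=1$, and is exponential in $N$ for every fixed $K>1$.

## 4 Examples and Applications

### 4.1 The inequality versus the Laplacian flow

The star with $N\ge3$ nodes and unit weights has algebraic connectivity 1. Solutions of (1) in $[0,1]^N$ therefore satisfy $\operatorname{osc}x(t)\le\sqrt Ne^{-t}$, so that $T_\varepsilon(x)\le\ln(\sqrt N/\varepsilon)$. However, $\rho=2N$, and for the inequality Theorem 1 gives
$$N(1/\varepsilon-1)\le T_\varepsilon(G)\le3N/\varepsilon .$$
The dependence on both $N$ and $1/\varepsilon$ changes from logarithmic to linear.

### 4.2 Target aggregation, surrounding and the Altafini model

Let $\Omega$ be a closed convex set, $P_\Omega$ the projection onto it, and $\xi^p=\xi-P_\Omega(\xi)$. Proskurnikov and Cao (2017) studied the aggregation and surrounding protocols
$$\dot\xi_i=\sum_ja_{ij}(\xi_j-\xi_i)+a_{i0}(\omega_i-\xi_i),\qquad a_{i0}(t)\ge0,\quad\omega_i(t)\in\Omega,\tag{7}$$
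$$\dot\xi_i=\sum_ja_{ij}(w_{ij}\xi_j^p-\xi_i^p),\qquad\xi_i\in\mathbb C,\quad|w_{ij}(t)|=1.\tag{8}$$
The Altafini model is (8) with $\Omega=\{0\}$, real states and $w_{ij}=\pm1$.

For both protocols, the distances $x_i=|\xi_i^p|$ solve (2). Indeed, where $x_i>0$ we have $\dot x_i=\langle\xi_i^p,\dot\xi_i\rangle/x_i$. The inner product of $\xi^p_i$ with each coupling term is at most $a_{ij}x_i(x_j-x_i)$, and $\langle\xi_i^p,\omega_i-\xi_i\rangle\le0$. On the set where $x_i=0$, we have $\dot x_i=0$ almost everywhere.

Under Assumption 1, the distances thus differ by $\varepsilon$ or more for a total time of at most $3\rho\max_i|\xi_i^p(0)|/(2\varepsilon)$. This holds however $a_{i0}$, $\omega_i$ and $w_{ij}$ vary.

The lower bounds also transfer to (7). The solutions $x\in[0,1]^N$ constructed in Section 5 have bounded residuals $D=-Lx-\dot x\ge0$. For such a solution, $\xi_i=1+x_i\in[1,2]$ obeys (7) with $\Omega=\{0\}\subset\mathbb R$ and the bounded gains $a_{i0}=D_i/(1+x_i)$. Setting all gains to 1 after a large finite time makes the agents converge to the target. Hence the logarithms in Theorem 3 occur in the aggregation algorithm itself.

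### 4.3 Moving targets

Let a lazy simple random walk $X$ run on a connected Eulerian digraph with $N$ nodes and $|E|$ arcs. For a deterministic sequence of nodes $(u_t)$, let $\tau=\min\{t\ge0:X_t=u_t\}$. Boczkowski, Peres and Sousi (2018, Section 2.1) proved $\mathbb E\tau=O\big(|E|N(1+\log(|E|/N))\big)$ and asked whether the logarithm is needed. The energy argument behind Theorem 1 removes it. We do not know whether this has been noticed before.

**Lemma 2.** *In this setting, $\mathbb E\tau\le32|E|N$.*

*Proof.* Let $P$ be the transition matrix, and define $\mathcal E$ and $\rho$ from $a_{ij}=P_{ij}$, $i\ne j$. Each arc contributes conductance $1/(4|E|)$, so $\rho\le4|E|N$. Laziness means that $2P-I$ is stochastic. It preserves $\pi$, so $\|(2P-I)w\|\le\|w\|$. Expanding this gives $\|Pw\|^2\le\|w\|^2-\mathcal E(w)$.

Put $n=16|E|N$ and $w_0=\mathbf 1$. For $k=1,\dots,n$, obtain $w_k$ from $Pw_{k-1}$ by setting the entry at $u_{n-k}$ to zero. Then $w_n(i)=\mathbb P_i(\tau\ge n)$. For $k\geq1$, $\operatorname{osc}w_k=\max w_k$ is non-increasing in $k$. Hence
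$$n(\max w_n)^2\le\rho\sum_{k=1}^n\mathcal E(w_k)\le\rho ,$$
and $\max w_n\le1/2$. The Markov property now gives $\mathbb E\tau\le2n$. ∎

## 5 Proofs of the Main Results

Apply (3) to the indicator of a nonempty proper set $S$. Since $\pi^\top L=0$, this gives $\sum_{i\in S,j\notin S}\pi_ia_{ij}(t)\ge1/\rho$. Assumption 1 therefore implies USC, and so does the hypothesis of Corollary 1. By Lemma 1, each bounded solution tends to some $c\mathbf 1$, and $M(t)\downarrow c$.

### 5.1 Proof of Theorem 1

*Upper bound.* We use truncation at a level, a classical device for parabolic subsolutions. Fix $\theta\in\mathbb R$ and put $w=(x-\theta\mathbf 1)_+$. Almost everywhere on $\{x_i>\theta\}$,
$$\dot w_i\le\sum_ja_{ij}(x_j-x_i)\le\sum_ja_{ij}(w_j-w_i).$$
Almost everywhere on $\{x_i\le\theta\}$, we have $\dot w_i=0\le\sum_ja_{ij}w_j$. So $w$ is a non-negative solution of (2), and $\frac{d}{dt}\|w\|^2\le-2\mathcal E_t(w)$. By (3), for every $t_0$,
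$$\int_{t_0}^\infty(\operatorname{osc}w)^2dt\le\frac\rho2\Big(\|w(t_0)\|^2-(c-\theta)_+^2\Big).\tag{9}$$

Let $\mathcal T=\{t:\operatorname{osc}x(t)\ge\varepsilon\}$ and $\psi(s)=\min\{\varepsilon,s_+\}^2$. For $\theta>c-\varepsilon$, let $t_0$ be the first time at which $M\le\theta+\varepsilon$. Then
$$\|w(t_0)\|^2\le\psi(M(0)-\theta),\qquad(c-\theta)_+^2=\psi(c-\theta).$$
If $t\in\mathcal T$ and $t\ge t_0$, then $\min_ix_i(t)\le\theta$, and so $\operatorname{osc}w(t)=(M(t)-\theta)_+$. Thus (9) implies
$$\int_{\mathcal T}1_{\{M(t)\le\theta+\varepsilon\}}\,(M(t)-\theta)_+^2\,dt\le\frac\rho2\big(\psi(M(0)-\theta)-\psi(c-\theta)\big).$$

Integrate over $\theta>c-\varepsilon$. Since $M(t)\ge c$, each $t\in\mathcal T$ contributes $\varepsilon^3/3$ on the left. The right side integrates to
$$\frac\rho2\int_\varepsilon^{\varepsilon+\Delta(x)}\psi(s)\,ds=\frac\rho2\,\varepsilon^2\Delta(x).$$
This proves (4).

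*Lower bound.* Consider any static strongly connected graph. Take $h$ from (H1) and put $h_*=\max_ih_i$. Since $(Lh)_j\le0$, we have $Lh\le\mathbf 1$. Therefore
$$x(t)=\Big(1-\varepsilon-\frac{\varepsilon t}{h_*}\Big)\mathbf 1+\frac{\varepsilon}{h_*}h,\qquad0\le t\le h_*\Big(\frac1\varepsilon-1\Big),$$
solves (2), lies in $[0,1]^N$ and has $\operatorname{osc}x=\varepsilon$. Continuing it by (1), we obtain
$$T_\varepsilon(G)\ge h_*(1/\varepsilon-1),\qquad J(G)\ge h_*,\tag{10}$$
where the second inequality follows by letting $\varepsilon\to0$. In the reversible case, (H2) provides a node $j$ with $h_*\ge\rho/2$. ∎

### 5.2 Proof of Theorem 2

Let $D=-Lx-\dot x\ge0$ and $z=M(0)\mathbf 1-x\ge0$. Then
$$z(t)=\Phi(t,0)z(0)+\int_0^t\Phi(t,s)D(s)\,ds,\qquad\pi^\top z(0)+\int_0^\infty\pi^\top D\,ds=\Delta(x).$$
So $z$ is a superposition, with non-negative coefficients of total mass $\Delta(x)$, of the responses $y(t)=\Phi(t,s)e_j/\pi_j$, $t\ge s$. Both $\operatorname{osc}f$ and $|f_i-f_k|$ are seminorms that vanish on $\mathbf 1$. It therefore suffices to prove the three bounds for $y$, with 1 in place of $\Delta(x)$. By shifting time we may take $s=0$.

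Along any solution $u$ of (1), $\operatorname{osc}u$ is non-increasing, so (4) gives $t\operatorname{osc}u(t)\le\frac32\rho\,\Delta(u)$. Since $\Delta(u)\le\operatorname{osc}u(0)$, the disagreement in (1) at least halves on each interval of length $3\rho$. Moreover, $\Delta(-y)=1$. Consequently,
$$\operatorname{osc}y(t)\le\min\Big\{\nu,\frac{3\rho}{2t}\Big\},\qquad\int_{3\rho}^\infty\operatorname{osc}y\,dt\le3\rho.\tag{11}$$
The first bound integrates over $[0,3\rho]$ to $\frac32\rho(1+\ln(2\nu))$, which proves (5).

Now let the graph be static and reversible. Let $\varphi_1=\mathbf 1,\varphi_2,\dots,\varphi_N$ be eigenvectors of $L$, orthonormal with respect to $\pi$, with eigenvalues $\mu_r$. Put $g_i(t)=\sum_{r\ge2}e^{-\mu_rt}\varphi_r(i)^2$. Then
$$|y_i(t)-1|=\Big|\sum_{r\ge2}e^{-\mu_rt}\varphi_r(i)\varphi_r(j)\Big|\le\sqrt{g_i(t)g_j(t)}.\tag{12}$$

We need two bounds on $g_j$, valid for every $j$. First, $g_j=y_j-1\le3\rho/(2t)$ by (11), because $\pi^\top y=1$. Second, the vector $f=\sum_{r\ge2}\varphi_r(j)\varphi_r/\mu_r$ satisfies $\pi^\top f=0$ and $\mathcal E(f)=f_j=\int_0^\infty g_j\,dt$. Hence $f_j^2\le(\operatorname{osc}f)^2\le\rho f_j$, that is, $\int_0^\infty g_j\,dt\le\rho$.

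By (12) and the Cauchy–Schwarz inequality, $\int_0^\infty|y_i-1|\,dt\le\rho$. This gives the bound for a fixed pair. In the same way,
$$\int_{\rho/\nu}^{3\rho}\operatorname{osc}y\,dt\le2\int_{\rho/\nu}^{3\rho}\sqrt{\frac{3\rho}{2t}\,g_j(t)}\;dt\le\rho\sqrt{6\ln(3\nu)}.$$
By (11), the remaining times contribute at most $4\rho$. This proves (6). ∎

### 5.3 Proof of Corollary 1

Apart from ensuring USC, (3) entered the proofs of (4) and (5) only through (9). It suffices to recover (9).

Fix $t$, let $z(s)=\Phi(s,t)w(t)$, and put $I=\int_t^{t+T}\mathcal E_s(z(s))\,ds$. Since $0\le w(t+T)\le z(t+T)$,
$$2I\le\|w(t)\|^2-\|w(t+T)\|^2.$$
The degree bound gives $\|L(s)f\|^2\le2d\,\mathcal E_s(f)$ and $\mathcal E_s(f)\le2d\|f\|^2$. Hence $\|z(s)-w(t)\|^2\le2d(s-t)I$, and
$$\int_t^{t+T}\mathcal E_s(z(s)-w(t))\,ds\le2d^2T^2I.$$
By Minkowski's inequality, $\int_t^{t+T}\mathcal E_s(w(t))\,ds\le(1+\sqrt2\,dT)^2I$. Therefore
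$$T(\operatorname{osc}w(t))^2\le\frac\rho2\big(\|w(t)\|^2-\|w(t+T)\|^2\big).$$
Integrating over $t\ge t_0$ and using that $\|w\|$ is non-increasing, we obtain (9). ∎

### 5.4 Proof of Theorem 3, reduction to one trajectory

By (10), a path with unit weights has $J\ge\rho/2$. After decreasing $c_0$, it therefore suffices to treat large $N$. The next lemma allows one transient of (1) to be replayed many times.

**Lemma 3.** *Let a static or periodic graph satisfy Assumption 1. If $y$ solves (1) with $y(0)\ge0$ and $\pi^\top y(0)=1$, then $J(G)\ge J(y)$.*

*Proof.* We have $0\le y\le\nu\mathbf 1$ and $y\to\mathbf 1$. Fix $0<\delta<t_1$ and an integer $n$. Put $z(t)=\min\{t/\delta,1\}\,y(t)$ for $t\ge0$, and $z(t)=0$ for $t<0$. If $p$ is a period of the graph, then $Z(t)=\sum_{r=0}^{n-1}z(t-rp)$ satisfies $\dot Z\ge-LZ$.

Let $p\to\infty$ through the periods. All the terms that have started, except the latest, are then uniformly close to $\mathbf 1$. Hence
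$$0\le Z\le(n-1+\nu+o(1))\mathbf 1,\qquad\int_0^\infty\operatorname{osc}Z\,dt\ge n\int_\delta^{t_1}\operatorname{osc}y\,dt-o(1).$$
For large $p$, the function $x=\mathbf 1-Z/(n+\nu)$ is a solution of (2) in $[0,1]^N$. Thus
$$J(G)\ge\frac n{n+\nu}\int_\delta^{t_1}\operatorname{osc}y\,dt.$$
Let $n\to\infty$, $t_1\to\infty$ and $\delta\to0$. ∎

In all three constructions $\pi=\mathbf 1/N$ and the entries of $y$ average to 1. So $\operatorname{osc}y\ge y_i-1$ for every $i$.

### 5.5 Proof of Theorem 3, part (a)

The idea is to attach small reservoirs to a binary tree through long paths. A mass spreading from a leaf passes through $m$ dyadic time scales. Each reservoir is filled during about $\sqrt m$ scales, and at the end of this period it is much denser than the main tree. There is one reservoir for almost every scale.

*Construction.* Let $\ell$ be the largest power of two with $2^{\ell^2+2}\le N$, and put $m=\ell^2$. Then $N<2^{4m+2}$. We may assume $\ell\ge32$, so that $2^\ell\ge\ell^5$.

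Start with the complete binary tree of height $m$. Let $v_0$ be a leaf, and let $v_1,\dots,v_m$ be its successive ancestors. Deleting the edges $v_{k-1}v_k$ would split this tree into components $C_k\ni v_k$ with $|C_k|=2^k$.

For $b=0,\dots,m-\ell$, put
$$\lambda_b=2^{-b-\ell},\qquad S_b=\frac{2^{b+\ell}}{8m}.$$
Here $S_b$ is a power of two, and $S_b\ge m$. Attach to $v_b$ a path of $m$ edges, and make its far end the root of a complete binary tree with $S_b-1$ nodes, the *reservoir*. Let $B_b$ be the set of nodes added in this step, and let $i_b$ be a leaf of the reservoir. Then $|B_b|\le2S_b$, so
$$\sum_{r\le k}|B_r|\le\frac{2^{k+\ell}}{2m}.\tag{13}$$

Fewer than $2^{m+2}$ nodes have been used. Arrange the remaining ones in a binary tree of height at most $\log_2N$, join its root to $v_m$, and count them as part of $C_m$. All degrees are at most 4, and every node is within distance $5m$ of $v_m$. Resistance in a tree equals distance, so
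$$\rho\le10\,mN.\tag{14}$$

We work with the symmetric matrices $U_\lambda=(\lambda I+L)^{-1}=\int_0^\infty e^{-\lambda t}e^{-tL}dt$, whose entries decrease in $\lambda$. If $v$ lies on the path from $i$ to $k$, the strong Markov property gives
$$U_\lambda(i,k)=\mathbb E_i\big[e^{-\lambda\tau_v}\big]\,U_\lambda(v,k).\tag{15}$$
In Steps 1–3, fix $b$ and write $v=v_b$, $\lambda=\lambda_b$ and $S=S_b$.

*Step 1: $U_\lambda(v,v)\ge\ell/3$.* Define a vector $f$ as follows.

- On $C_k$, it equals $\min\{1,(b+\ell-k)_+/\ell\}$.
- On $B_k$ with $k\le b$, it equals 1.
- On $B_k$ with $k>b$, it decreases linearly along the path from $f(v_k)$ to 0, and vanishes on the reservoir.

In particular, $f(v)=1$, and $f=0$ on $C_m$. The edges $v_{k-1}v_k$ contribute $1/\ell$ to $f^\top Lf$. Fewer than $\ell$ of the attached paths carry a non-constant $f$, and each contributes at most $1/m$. So $f^\top Lf\le2/\ell$.

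Next we sum $f^2$ over the sets $C_k$, over the sets $B_k$ with $k\le b$ using (13), and over those paths. This gives
$$\lambda f^\top f\le\frac1{\ell^2}\sum_{r\ge1}r^22^{-r}+\frac1{2m}+\ell m2^{-\ell}\le\frac8{\ell^2}.$$
Hence $f^\top(\lambda I+L)f\le3/\ell$. The claim follows from the Cauchy–Schwarz inequality $f(v)^2\le U_\lambda(v,v)\,f^\top(\lambda I+L)f$.

*Step 2: $U_\lambda(v,v_0)\ge\ell/6$.* By (H3) and (13),
$$\lambda\,\mathbb E_{v_0}\tau_v\le\lambda\sum_{k<b}\Big(2^{k+1}+\frac{2^{k+\ell}}{2m}\Big)\le2^{1-\ell}+\frac1{2m}\le\frac12.$$
So $\mathbb E_{v_0}e^{-\lambda\tau_v}\ge1/2$. Apply (15) to $U_\lambda(v_0,v)$, and use Step 1 and symmetry.

*Step 3: $U_\lambda(i_b,v_0)-U_{2\lambda}(i_b,v_0)\ge\ell/96$.* Let $\eta=\mathbb E_{i_b}\tau_v$. By (H3), the attached path contributes $m(S-1)+m(m-1)/2$ to $\eta$, and the reservoir contributes between 0 and $S$. Since $S\ge m\ge3$, we have $mS\le\eta\le2mS$. Thus $\sigma=\lambda\eta$ lies in $[1/8,1/4]$.

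The leaves of the reservoir maximize $\mathbb E_i\tau_v$ over $i\in B_b$. The Markov property therefore gives
$$\mathbb E_{i_b}\tau_v^2=2\int_0^\infty\mathbb E_{i_b}(\tau_v-t)_+\,dt\le2\eta\int_0^\infty\mathbb P_{i_b}(\tau_v>t)\,dt=2\eta^2.$$
Since $e^{-s}-e^{-2s}\ge s-\frac32s^2$ for $s\ge0$, it follows that
$$\mathbb E_{i_b}\big[e^{-\lambda\tau_v}-e^{-2\lambda\tau_v}\big]\ge\sigma-3\sigma^2\ge\frac1{16}.$$
The claim follows from (15), the inequality $U_{2\lambda}(v,v_0)\le U_\lambda(v,v_0)$, and Step 2.

*Step 4: summation over the scales.* The functions $\chi_b(t)=e^{-\lambda_bt}-e^{-2\lambda_bt}$ are non-negative. Their sum over $b$ telescopes and is at most $\exp(-2^{-m}t)\le1$. For $y(t)=Ne^{-tL}e_{v_0}$, Step 3 gives
$$J(y)\ge\sum_{b=0}^{m-\ell}\int_0^\infty\chi_b(t)\big(y_{i_b}(t)-1\big)\,dt\ge\frac{N(m-\ell+1)\ell}{96}-2^m\ge\frac{Nm\ell}{200}.$$
By Lemma 3 and (14), $J(G)\ge\rho\ell/2000$. Finally, $\ln N\le(4m+2)\ln2\le3\ell^2$. ∎

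### 5.6 Proof of Theorem 3, part (b)

Here the mass drifts along a slowly widening channel, while arcs entering the channel from a hub keep all resistances bounded.

*Construction.* Let $n=\lfloor\sqrt N\rfloor$. Take a hub and layers $k=1,\dots,n$, where layer $k$ has $n_k=\lfloor\sqrt k\rfloor$ nodes. Draw the following arcs:

- from each node of layer $k<n$ to each node of layer $k+1$, with weight $1/n_{k+1}$;
- from each node of layer $n$ to the hub, with weight 1;
- from the hub to each node of layer $s^2$, with weight $1/s$, for every square $s^2\le n$.

Join each remaining node to the hub by an undirected edge of unit weight. Every node in a layer has incoming and outgoing weight 1. The hub exchanges weight $n_n$ with the layers in each direction. So the graph is weight-balanced.

*The resistance.* Suppose $\frac12\sum_{i,j}a_{ij}(f_i-f_j)^2\le1$ and $f=0$ at the hub. Let $\bar f_k$ be the mean of $f$ on layer $k$. Consider a set of arcs of total weight $W$ that contributes $Q$ to this energy. By the Cauchy–Schwarz inequality, the weighted mean of the increments of $f$ along these arcs has modulus at most $\sqrt{2Q/W}$. We use this three times.

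- The arcs leaving a node $i$ of layer $k<n$ give $|f_i-\bar f_{k+1}|\le\sqrt2$.
- The arcs from the hub to layer $s^2$ give $|\bar f_{s^2}|\le\sqrt2$.
- If $s=n_k$, then layer $k$ is at most $2s$ steps after layer $s^2$, and each step has total weight $s$. The energies of these steps sum to at most 1, so $|\bar f_k-\bar f_{s^2}|\le2$.

On layer $n$ and on the remaining nodes, $|f_i|\le\sqrt2$ directly. Hence $|f_i|\le2+2\sqrt2<5$ everywhere, and $\rho\le100N$.

*The trajectory.* Let $y$ solve (1), starting with the value $N$ at the single node of layer 1 and 0 elsewhere. Let $q_k$ be the sum of $y$ over layer $k$, with $q_0=0$. Then $\dot q_k\ge q_{k-1}-q_k$, and so
$$q_k(t)\ge Ne^{-t}\frac{t^{k-1}}{(k-1)!}.$$

Let $1\le t\le n/4$. The indices $k\ge1$ with $|k-1-t|\le2\sqrt t$ satisfy $k\le4t\le n$. By Chebyshev's inequality for the Poisson law, their layers carry mass at least $3N/4$. There are at most $5\sqrt t$ such layers, each with at most $2\sqrt t$ nodes. Hence $\max_iy_i(t)\ge3N/(40t)$, and
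$$J(y)\ge\frac{3N}{40}\ln\frac n4-\frac n4.$$
Lemma 3 completes the proof. ∎

### 5.7 Proof of Theorem 3, part (c)

We prescribe a spreading profile and read the weights off it.

*Construction.* Let $F(z)=z/\sqrt{1+z^2}$, so that $F'(z)=(1+z^2)^{-3/2}$ and $F''(z)=-3z(1+z^2)^{-5/2}$. For $s=1+t\in[1,\sqrt N]$ and $k=0,\dots,N$, put
$$S_k=F(k/s)+\frac kN\big(1-F(N/s)\big),\qquad\phi_k=-\frac{dS_k}{ds}=\frac k{s^2}\big(F'(k/s)-F'(N/s)\big).$$
The numbers $q_k=S_k-S_{k-1}$, $1\le k\le N$, are positive, strictly decreasing in $k$, and sum to 1. Also $\phi_0=\phi_N=0$, and $\phi_k>0$ otherwise. Give the edges of the path the weights
$$a_{k,k+1}=a_{k+1,k}=\frac{\phi_k}{q_k-q_{k+1}},\qquad1\le k<N.$$
They are continuous on $[1,\sqrt N]$, and hence bounded. Extend them periodically from $1\le s<\sqrt N$. Since $\dot q_k=\phi_{k-1}-\phi_k$, the vector $y=Nq$ solves (1) during the first period. We continue it by (1) afterwards.

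*The resistance.* Write $z=k/s$ and $Z=N/s$. By the mean value theorem for second differences, $q_k-q_{k+1}=-F''(\zeta)/s^2$ for some $\zeta$ with $|\zeta-z|<1/s\le\min\{1,z\}$. Then $\zeta\le2z$ and $1+z^2\le3(1+\zeta^2)$. Together with $F'(Z)/F'(z)\le(1+z^2)/(1+Z^2)$, this gives
$$q_k-q_{k+1}\le\frac{94\,zF'(z)}{s^2(1+z^2)},\qquad\phi_k\ge\frac{zF'(z)}s\cdot\frac{Z^2-z^2}{1+Z^2}.$$
Dividing, we obtain
$$\frac1{a_{k,k+1}}\le94\Big(\frac s{s^2+k^2}+\frac s{N^2-k^2}\Big).$$
The first terms in the bracket sum to less than 2, by comparison with an integral. The second terms sum to at most $s(1+\ln N)/N\le2$. Hence $\rho\le376N$.

*The trajectory.* Since $q_1\ge F(1/s)\ge1/(2s)$,
$$J(y)\ge\int_1^{\sqrt N}\Big(\frac N{2s}-1\Big)ds\ge\frac N4\ln N-\sqrt N.$$
Lemma 3 completes the proof. ∎

### 5.8 Proof of Theorem 4

We use a weighted sum of the ordered states, as Hendrickx and Tsitsiklis (2013) did, with weights chosen to make the estimate exact. Let $y_1\ge\dots\ge y_N$ be the ordered entries of a solution in $[0,1]^N$. They are locally absolutely continuous, and almost everywhere
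$$\dot y_k\le\sum_lb_{kl}(y_l-y_k),$$
where $(b_{kl})$ is $(a_{ij})$ relabeled by an ordering permutation (see Proskurnikov and Cao, 2017, Section 5).

Define $w_N=0$ and $w_k=1+Kw_{k+1}$. These numbers decrease in $k$ and sum to $H$, so $V=\sum_kw_ky_k$ lies in $[0,H]$. Put $\alpha_r=\sum_{k\le r<l}b_{kl}\ge1$. Expanding each difference into consecutive gaps, we get
$$\begin{aligned}\dot V&\le\sum_{r=1}^{N-1}(y_r-y_{r+1})\Big(\sum_{l\le r<k}w_kb_{kl}-\sum_{k\le r<l}w_kb_{kl}\Big)\\&\le\sum_{r=1}^{N-1}(y_r-y_{r+1})\,\alpha_r(Kw_{r+1}-w_r)\le-\operatorname{osc}x.\end{aligned}$$
Hence $J(G)\le H$ and $T_\varepsilon(G)\le H/\varepsilon$.

The path with $a_{k,k+1}=1$ and $a_{k+1,k}=K$ belongs to $\mathcal C(N,K)$. For $j=N$, (H1) gives $h_k-h_{k+1}=1+K+\dots+K^{k-1}$. Thus $h_*=H$, and (10) gives both lower bounds. ∎

## 6 Conclusions

The consensus dichotomy admits no pointwise convergence rate, but it does admit cumulative ones. On each static connected undirected graph, the worst-case time spent in disagreement has order $NR/\varepsilon$ for $\varepsilon\le1/2$. The integrated disagreement can exceed $NR$ by a factor of order $\sqrt{\log N}$, and by no more. For weight-balanced graphs that may be directed or time-varying, the extremal factor has order $\log N$.

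We have not optimized the constant in Theorem 3, and our lower bounds for directed graphs concern particular families. Two questions remain open: to determine $T_\varepsilon$ up to constants for each individual digraph, and to find sharp bounds for unbalanced USC graphs outside the classes treated here.
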